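\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\hat{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Maps}{\mathfrak{M}}
\newcommand{\Ch}{\operatorname{Ch}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title[Decay Converses in Noisy Spin Systems]{Decay Converses and Persistent Fragility in Noisy Interacting Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arbitrarily weak noise can destroy almost all of a quantum mutual information. We ask whether information that has already survived some noisy evolution is protected from such sudden decay, uniformly in the size of an interacting system. Consider $n$ qudits with a time-dependent $k$-body Hamiltonian of strength $J$ per site, in any geometry, and on-site noise of strength $O(\gamma)$ that contains depolarizing noise at rate $\gamma$. For $k=2$ and every ratio $J/\gamma$, we show that the evolution to time $t$ begins and ends with an exact layer of independent depolarizing channels, of strength of order $\min\{1,\gamma t,\gamma^2/J^2\}$. Consequently an invertible local channel applied afterward preserves a size-independent fraction of every relative entropy, and the subsequent decay rate is $O(n)$. For $k\geq3$ the same holds when $J\lesssim\gamma\min\{1,\gamma t\}^{(k-3)/2}$. For $\gamma t\leq1/50$, time-dependent qubit examples show that this condition and the two-body layer strength are optimal up to constants. Above the threshold, mutual information can remain arbitrarily fragile as $n$ grows, although every qubit has been continuously depolarized. Finally, for any time-independent Lindbladian containing on-site depolarizing noise, with no locality assumption, we bound the decay rate at positive times by a polynomial in $n$ and the strength of the generator.
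\end{abstract}

\maketitle

\section{Introduction}
One expects noise to remove the most delicate correlations first, so that whatever remains is sturdier. Much is known about how quickly the relative entropy $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ must decay under noise \cite{GR,GJLL,GG}. LaRacuente and Smith \cite{LS} asked how quickly it \emph{can} decay. They found that arbitrarily weak noise may reduce a mutual information by an unbounded factor, and that states already mixed with a fixed point avoid this behavior. They closed with two questions. Does an initial period of decay give a converse bound for all further decay? Does Lindbladian evolution produce the convex combinations on which such a bound would rest?

Later work compared pairs of channels through relative expansion coefficients. These were shown to be positive for pairs of depolarizing, dephasing, and amplitude damping channels in suitable parameter ranges \cite{BGSW}, and for iterates of a primitive channel \cite{IWBS}. Versions with reference systems appear in \cite{HGNW}. These results treat the noisy system as a single object. For $n$ interacting spins, comparing the output with a fixed state costs a factor exponential in $n$. That leaves open whether a little extra noise on one spin of a large, already noisy system can erase nearly everything the system knows.

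In this work we answer size-independent forms of both questions for spin systems with on-site noise. The answer depends on how many spins interact at once.

Let $B$ consist of $n$ sites of dimension $d$. For a set $S$ of sites, let $\E_S$ be the conditional expectation that replaces them by the maximally mixed state. On a single site, let $\Delta_p:=(1-p)\Id+p\E$. We study the channels defined by $\Phi^0=\Id$ and $\partial_t\Phi^t=\L_t\Phi^t$, where
\begin{equation}\label{eq:model}
\L_t(\rho)=-i\sum_{|\alpha|\leq k}[h_\alpha(t),\rho]+\sum_{j=1}^n\N_j(t)(\rho),
\qquad \max_j\sum_{\alpha\ni j}\|h_\alpha(t)\|\leq J .
\end{equation}
Here $k\geq2$, each $h_\alpha$ is Hermitian and acts on the nonempty set of sites $\alpha$, and all terms are piecewise continuous in time. No lattice, range, or degree bound is assumed. The generator $\N_j$ acts on site $j$, and for some $\gamma>0$ and $K\geq2$,
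\begin{equation}\label{eq:noise}
\N_j(t)-\gamma(\E_j-\Id)\text{ is a Lindbladian},\qquad \|\N_j(t)\|_\Diamond\leq K\gamma .
\end{equation}
This allows non-unital noise, such as qubit relaxation at positive temperature together with dephasing. It excludes pure dephasing. The dividing line turns out to be the condition
\begin{equation}\label{eq:regime}
k=2\qquad\text{or}\qquad J\leq c_2\,\gamma\,\min\{1,\gamma t\}^{(k-3)/2}.
\end{equation}

\begin{theorem}[Noise Extraction]\label{thm:extract}
There are constants $c_1,c_2\in(0,1]$, depending only on $d,k,K$, with the following property. Assume \eqref{eq:model} and \eqref{eq:noise}, and let $t>0$ satisfy \eqref{eq:regime}. Then there is a quantum channel $\Psi$ such that
\[ \Phi^t=\Delta_{p_t}^{\otimes n}\circ\Psi\circ\Delta_{p_t}^{\otimes n},\qquad p_t:=c_1\min\{1,\gamma t,\gamma^2/J^2\}. \]
\end{theorem}
The identity is exact, and $p_t$ does not depend on $n$. For two-body interactions, the noise may be arbitrarily weak compared with the Hamiltonian. Exactness matters because fragile information is carried by very small eigenvalues, which an additive approximation does not control. Theorem \ref{thm:extract} is proven in Section \ref{sec:extract}.

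Throughout, $A$ is an untouched auxiliary system of any finite dimension, and we omit its identity map from the notation. We write $I[A:B](\rho)=D(\rho\|\rho^A\otimes\rho^B)$ for the mutual information.

\begin{theorem}[Decay Converse]\label{thm:converse}
Under the assumptions of Theorem \ref{thm:extract}, let $\rho,\sigma$ be any densities on $AB$, and write $\rho_s=\Phi^s(\rho)$, $\sigma_s=\Phi^s(\sigma)$.
\begin{enumerate}
\item For every channel $\Lambda$ on a set $S$ of sites, with $M=(d^2/p_t)^{|S|}$,
\begin{equation}\label{eq:local}
D(\Lambda(\rho_t)\|\Lambda(\sigma_t))\geq\max\Big\{1-3M\|\Lambda-\Id\|_\Diamond,\ \frac{1}{M^2\|\Lambda^{-1}\|_\Diamond^2}\Big\}D(\rho_t\|\sigma_t).
\end{equation}
Here $\Lambda^{-1}$ is the inverse as a linear map, and the right side is read as zero if there is none.
\item There is a constant $C=C(d,k,K)$ such that for all $t'\geq t$,
\[ D(\rho_{t'}\|\sigma_{t'})\geq\Big(\frac{t}{t'}\Big)^{Cn}\exp\Big(-Cn\Big(\gamma+\frac{J^2}{\gamma}\Big)(t'-t)\Big)D(\rho_t\|\sigma_t). \]
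\end{enumerate}
Taking $\sigma=\rho^A\otimes\rho^B$ gives the same bounds for $I[A:B]$.
\end{theorem}
Part (2) bounds the instantaneous decay rate by $Cn(1/t+\gamma+J^2/\gamma)$, a form reminiscent of the Li--Yau inequality for the heat equation \cite{LY}. The terms $n/t$ and $n\gamma$ are both necessary, by Example \ref{exam:rate}. Theorem \ref{thm:converse} is proven in Subsection \ref{subsec:local}.

Condition \eqref{eq:regime} might look like an artifact of perturbation theory. The next theorem shows that it marks a real change in behavior.

\begin{theorem}[Persistent Fragility]\label{thm:fragile}
Let $d=2$, $\N_j=\gamma(\E_j-\Id)$, and $0<\gamma t\leq1/50$.
\begin{enumerate}
\item Let $k\geq3$ and $J\geq125k^4\gamma(\gamma t)^{(k-3)/2}$. For each $n=k,k^2,\dots$ there are a piecewise constant Hamiltonian as in \eqref{eq:model}, a site $j$, and a number $w_n\geq10n$ with the following property. For every $\epsilon\in(0,1)$, some input $\rho$ on $AB$, with $A$ one qubit, has
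\[ \frac{I[A:B](\Delta_\epsilon^{(j)}\Phi^t(\rho))}{I[A:B](\Phi^t(\rho))}\leq\frac{100}{\epsilon^2w_n^2}\leq\frac1{\epsilon^2n^2}, \]
where $\Delta^{(j)}_\epsilon$ acts on site $j$ alone. Moreover $w_n/n\to\infty$, and if $k\geq4$, then $w_n$ grows faster than every power of $n$. Neither part of Theorem \ref{thm:converse} holds for this family with constants independent of $n$.
\item Let $k=2$ and $J>0$. There are an $n$ and a piecewise constant Hamiltonian as in \eqref{eq:model} for which $\Phi^t=\Delta_p^{\otimes n}\circ\Psi$, with $\Psi$ a channel, forces $p\leq C\min\{\gamma t,\gamma^2/J^2\}$. The constant $C$ is universal.
\end{enumerate}
\end{theorem}
Theorem \ref{thm:fragile} is proven in Section \ref{sec:sudden}. In the worst case over time-dependent Hamiltonians and system sizes, and for $\gamma t\leq1/50$, there are thus three behaviors. With two-body interactions, information is robust at every positive time. With three-body interactions, it is robust for small $J/\gamma$ and fragile for large $J/\gamma$. With $k\geq4$ and small $J/\gamma$, fragility lasts until $\gamma t$ is of order $(J/\gamma)^{2/(k-3)}$ and then ends.

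For semigroups, the setting of \cite{LS}, we can drop locality altogether at a polynomial cost.

\begin{theorem}[Semigroup Converse]\label{thm:semigroup}
Let $\Phi^t=e^{t\L}$ on $n$ sites, where
\[ \L(\rho)=-i[H,\rho]+\J(\rho)-\tfrac12\{\J^\dagger(\id),\rho\},\qquad \J\geq_{cp}\gamma\sum_j\E_j ,\]
and $H$ and $\J$ are otherwise arbitrary. Let $\nu=\|H\|+\|\J^\dagger(\id)\|$. For $t>0$ set
\[ \mu=\nu+1/t,\qquad a=Cn^2\big(n+\ln(\mu/\gamma)\big)^2\mu , \]
where $C$ is a sufficiently large constant depending only on $d$. Then for all densities $\rho,\sigma$ on $AB$ and all $t'\geq t$,
\[ D(\rho_{t'}\|\sigma_{t'})\geq e^{-4a(t'-t)}D(\rho_t\|\sigma_t), \]
and \eqref{eq:local} holds for single-site channels with $M=d^2a/\gamma$.
\end{theorem}
This is proven in Subsection \ref{subsec:semigroup}. By Theorem \ref{thm:fragile} with $k\geq4$, it does not extend to time-dependent generators. As applications of Theorem \ref{thm:extract}, Subsection \ref{subsec:rate} gives size-independent privacy and regularity bounds, and an extensive version of the high-loss capacity construction of \cite{LS}.

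Several earlier ideas enter or parallel our proofs. Passing from operator order to relative entropy follows \cite{GR,LS,BGSW}. Theorem \ref{thm:extract} resembles domination by product measures \cite{LSS}. Its positivity step is an operator version of Dobrushin's induction for polymer models \cite{Dob,SS}, and a related site-by-site argument is used for Gibbs states in \cite{BLMT}. Trivedi and Cirac \cite{TC} relate continuous noisy dynamics to percolation, through a Trotter approximation and for noise that is strong compared with the interactions. Norms weighted by Pauli weight are used to approximate noisy dynamics in \cite{APTH}.

\section{Background}
All systems are finite-dimensional, and logarithms are natural. Our generators have the opposite sign to those in \cite{LS}. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|\cdot\|_\Diamond$ for the diamond norm. We write $\Phi\geq_{cp}\Psi$ if $\Phi-\Psi$ is completely positive.

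Each $\Phi^t$ is invertible as a linear map. An invertible channel sends full-rank densities to full-rank densities, since otherwise its whole range would be supported on a proper subspace.

For $\omega>0$ with eigenvalues $r_a$, and Hermitian $X$ written in the eigenbasis of $\omega$, we recall the Bogoliubov--Kubo--Mori norm
\begin{equation}\label{eq:bkm}
\|X\|_{\omega^{-1}}^2=\int_0^\infty\tr\Big(X\frac1{\omega+r}X\frac1{\omega+r}\Big)dr=\sum_{a,b}|X_{ab}|^2\frac{\ln r_a-\ln r_b}{r_a-r_b}.
\end{equation}
For full-rank densities, as in \cite[Lemma 2.2]{GR},
\begin{equation}\label{eq:integral}
D(\rho\|\sigma)=\int_0^1(1-r)\,\|\rho-\sigma\|^2_{((1-r)\sigma+r\rho)^{-1}}\,dr .
\end{equation}
In particular $D(\omega+hX\|\omega)=\frac{h^2}{2}\|X\|^2_{\omega^{-1}}+o(h^2)$ for traceless $X$. We use the homogeneity $\|cX\|^2_{(c\omega)^{-1}}=c\|X\|^2_{\omega^{-1}}$ and two known inequalities:
\begin{align}
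0<\omega'\leq c\,\omega\ &\implies\ \|X\|^2_{\omega^{-1}}\leq c\,\|X\|^2_{(\omega')^{-1}},\label{eq:compare}\\
\Theta(\omega)>0\ &\implies\ \|\Theta(X)\|^2_{\Theta(\omega)^{-1}}\leq\|X\|^2_{\omega^{-1}}.\label{eq:monotone}
\end{align}
The first is \cite[Lemma 2.1]{GR}. The second holds for channels $\Theta$ \cite{Petz}. It extends to completely positive, trace non-increasing maps by sending the missing trace to an orthogonal flag.

For any density $\pi$, joint convexity and lower semicontinuity give
\begin{equation}\label{eq:approx}
\lim_{\eta\downarrow0}D\big((1-\eta)\rho+\eta\pi\,\|\,(1-\eta)\sigma+\eta\pi\big)=D(\rho\|\sigma)\in[0,\infty].
\end{equation}
It therefore suffices to prove our relative entropy inequalities for full-rank inputs.

We also recall a standard decomposition; see \cite{RTG}.
\begin{lemma}\label{lem:witt}
Let $\Xi$ be a Hermiticity-preserving map with $\tr\Xi(X)=b\tr X$ for some real $b$. Then $\Xi=b_+\Theta_+-b_-\Theta_-$ for channels $\Theta_\pm$, where $b_\pm=(\|\Xi\|_\Diamond\pm b)/2$.
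\end{lemma}
\begin{proof}
Wittstock's theorem \cite[Theorem 8.5]{Paulsen} gives a map $\Upsilon\geq_{cp}\pm\Xi$ with $\Upsilon^\dagger(\id)\leq\|\Xi\|_\Diamond\id$. Add a completely positive map to $\Upsilon$ to make this an equality. Then $(\Upsilon\pm\Xi)/2$ is $b_\pm$ times a channel.
\end{proof}

\subsection{Process Matrices}
Let $U_0=\id,U_1,\dots,U_{d^2-1}$ be the generalized Pauli unitaries of one site. For a string $a$ indexed by a set $S$ of sites, let $U_a$ be the corresponding tensor product, and let $|a|$ count the non-zero entries of $a$. Since $\E_S$ is the average of the conjugations by all $U_a$,
\begin{equation}\label{eq:index}
\Id\leq_{cp}d^{2|S|}\E_S .
\end{equation}
Let $\Maps_S$ be the space of linear maps on the operators of $S$. Each $\Psi\in\Maps_S$ has a unique expansion
\[ \Psi(\rho)=\sum_{a,b}\chi_{ab}(\Psi)\,U_a\rho\,U_b^\dagger . \]
The process matrix $\chi(\Psi)$ is Hermitian exactly when $\Psi$ preserves Hermiticity, and positive semidefinite exactly when $\Psi$ is completely positive \cite{Choi}. For a Lindbladian, the block with $a,b\neq0$ is positive semidefinite. Hence \eqref{eq:noise} implies
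\begin{equation}\label{eq:block}
\big(\chi_{ab}(\N_j(t))\big)_{a,b\neq0}\geq\frac{\gamma}{d^2}\,\id .
\end{equation}

\section{Examples of Sudden Decay After Noisy Evolution}\label{sec:sudden}
The fragile states of \cite{LS} are close to singular. In a large system almost every state has tiny eigenvalues, so we need a relative notion of closeness. For a full-rank density $\rho$, let
\[ N_\rho(O):=\|\rho^{-1/2}O\rho^{1/2}\| . \]
This is a norm, and $N_\rho(O)^2$ is the least $c$ with $O\rho O^\dagger\leq c\rho$. It is multiplicative under tensor products, and $N_{U\rho U^\dagger}(O)=N_\rho(U^\dagger OU)$ for unitary $U$. If a positive multiple of $\rho'$ lies between $\rho$ and $2\rho$, then $N_{\rho'}^2$ and $N_\rho^2$ agree within a factor of $2$.

In this Section all sites are qubits. With $P$ ranging over the three non-identity Pauli operators of every qubit, let
\[ w(\rho):=\max_PN_\rho(P),\qquad\Sigma(\rho):=\sum_PN_\rho(P)^2 . \]
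We first show that a large $w(\rho)$ produces fragility, and then that interactions can increase $w(\rho)$ faster than noise reduces it.

\begin{lemma}\label{lem:fragile}
Let $\Phi$ be an invertible channel on $B$, let $\omega_{\mathrm{in}}$ be a full-rank density, and let $\omega=\Phi(\omega_{\mathrm{in}})$. Suppose that $w=w(\omega)$ is attained by a Pauli operator $P$ on site $j$. For each $\epsilon\in(0,1)$ there is a density $\rho$ on $AB$, with $A$ a qubit, such that $I[A:B](\Phi(\rho))>0$ and
\[ I[A:B](\Delta_\epsilon^{(j)}\Phi(\rho))\leq\frac{100}{\epsilon^2w^2}\,I[A:B](\Phi(\rho)). \]
\end{lemma}
\begin{proof}
Let $\eta=\epsilon/4$ and $\Lambda(X)=(1-\eta)X+\eta PXP$. Then $\Delta^{(j)}_\epsilon\Lambda^{-1}$ is the Pauli map with weights $(2-\epsilon\pm2\kappa)/4$, $\epsilon/4$, $\epsilon/4$, where $\kappa=(1-\epsilon)/(1-\epsilon/2)\leq1-\epsilon/2$. It is thus a channel. By data processing, it suffices to prove the bound with $\Lambda$ in place of $\Delta_\epsilon^{(j)}$.

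Choose unit vectors $u$ and $v$ with $\|\omega^{-1/2}P\omega^{1/2}u\|=w$ and $v\perp\omega^{1/2}u$. Set
\[ y=\omega^{1/2}\kb{u}{v},\qquad x=\Lambda^{-1}(y)=\frac{(1-\eta)y-\eta PyP}{1-2\eta}. \]
Both are traceless and non-zero. The triangle inequality and $\Lambda(\omega)\geq(1-\eta)\omega$ give
\begin{equation}\label{eq:xy}
\|\omega^{-1/2}x\|_2\geq\eta w-1,\qquad\|\Lambda(\omega)^{-1/2}y\|_2^2\leq\frac1{1-\eta}\leq\frac43 .
\end{equation}
Let $\pi_\lambda=\operatorname{diag}(1-\lambda,\lambda)$ on $A$, and let $X=\kb01\otimes x+\kb10\otimes x^\dagger$. For $\lambda\in(0,1)$ and small $h>0$,
\[ \rho=\pi_\lambda\otimes\omega_{\mathrm{in}}+h\,\Phi^{-1}(X) \]
is a density. Both partial traces of $X$ vanish, so
\[ I[A:B](\Phi(\rho))=D(\pi_\lambda\otimes\omega+hX\,\|\,\pi_\lambda\otimes\omega)>0 .\]
By \eqref{eq:bkm}, as $\lambda\to0$,
\[ \|X\|^2_{(\pi_\lambda\otimes\omega)^{-1}}=2\ln(1/\lambda)\,\|\omega^{-1/2}x\|_2^2+O(1). \]
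The same formulas hold after $\Lambda$, with $(\Lambda(\omega),y)$ in place of $(\omega,x)$. Letting $h\to0$ and then $\lambda\to0$, the ratio of mutual informations tends to $\|\Lambda(\omega)^{-1/2}y\|_2^2/\|\omega^{-1/2}x\|_2^2$. If $\eta w\geq2$, then by \eqref{eq:xy} this limit is at most $256/(3\epsilon^2w^2)<100/(\epsilon^2w^2)$. If $\eta w<2$, the claimed factor exceeds $1$ and data processing suffices.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amplify}
Let $k\geq2$, and let $\rho$ have full rank, with $w=w(\rho)$ and $\Sigma(\rho)\leq40kw^2$. Let $R$ satisfy
\begin{equation}\label{eq:R}
5k\leq R\leq w^{k-1},\qquad kR^3\gamma\leq Jw^{k-3}.
\end{equation}
There are a Pauli string $Q$ on $k$ qubits and a time $\tau\leq1/(\gamma w^2)$ with the following property. Evolving $\rho^{\otimes k}$ for time $\tau$ under $H=JQ$, with depolarizing noise at rate $\gamma$ on every qubit, gives a density $\rho'$ with
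\[ w(\rho')^2\geq0.24R^2w^2,\qquad\Sigma(\rho')\leq40k\,w(\rho')^2 . \]
\end{lemma}
\begin{proof}
After relabeling the Pauli operators, $w$ is attained by $X$ on some qubit. Number the copies of that qubit $1,\dots,k$, and set
\[ \sigma=\rho^{\otimes k},\qquad Q=Y_1X_2\cdots X_k,\qquad\tau=\frac{R}{2Jw^{k-1}} . \]
By \eqref{eq:R}, $2J\tau\leq1$ and $\tau\leq1/(\gamma w^2)$.

For a single-qubit Pauli operator $P$, let $P(s)=e^{isH}Pe^{-isH}$. This equals $P$ if $P$ commutes with $Q$, and otherwise
\[ P(s)=\cos(2Js)P+i\sin(2Js)QP . \]
In the second case $QP$ has one Pauli factor in each copy of $\rho$, so $N_\sigma(QP)\leq w^k$. Equality holds for $P=Z_1$, since $QZ_1=iX_1\cdots X_k$. Using $\sin x\geq0.8x$ on $[0,1]$ and $R\geq10$,
\begin{equation}\label{eq:gain}
N_\sigma(Z_1(\tau))\geq(0.8R-1)w\geq0.7Rw .
\end{equation}
Only the $3k$ Pauli operators on qubits $1,\dots,k$ can change. Hence for $0\leq s\leq\tau$,
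\begin{equation}\label{eq:total}
\sum_PN_\sigma(P(s))^2\leq40k^2w^2+3k(R+1)^2w^2\leq4.5kR^2w^2 .
\end{equation}

We now include the noise, whose generator is $\frac\gamma4\sum_P(P\,\cdot\,P-\Id)$. Up to a positive scalar, the state in the interaction picture solves
\[ \partial_s\tilde\sigma(s)=\frac\gamma4\sum_PP(s)\tilde\sigma(s)P(s),\qquad\tilde\sigma(0)=\sigma . \]
The map on the right is positive. By \eqref{eq:total} it sends $\sigma$ to at most $b\sigma$, where $b=4.5\gamma kR^2w^2/4$. The Dyson series therefore gives $\sigma\leq\tilde\sigma(\tau)\leq e^{b\tau}\sigma$. By \eqref{eq:R}, $b\tau\leq4.5/8<\ln2$. Thus $N_{\rho'}(P)^2$ and $N_\sigma(P(\tau))^2$ agree within a factor of $2$ for every $P$. Equations \eqref{eq:gain} and \eqref{eq:total} yield $w(\rho')^2\geq0.24R^2w^2$ and $\Sigma(\rho')\leq9kR^2w^2\leq40k\,w(\rho')^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fragile}]
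Let $\omega_0$ be the one-qubit state obtained by depolarizing $\kb00$ for time $t$. Then
\[ w(\omega_0)^2=\coth(\gamma t/2)\geq\frac2{\gamma t}\geq100,\qquad\Sigma(\omega_0)\leq3w(\omega_0)^2 . \]
When $w\geq10$ we have $w^{k-1}\geq5k$, so \eqref{eq:R} has a solution provided that
\begin{equation}\label{eq:continue}
Jw^{k-3}\geq125k^4\gamma .
\end{equation}
While $w(\omega_l)$ satisfies \eqref{eq:continue}, let $R_l$ be the largest solution, and let $\omega_{l+1}$ be the state given by Lemma \ref{lem:amplify}. Each stage multiplies $w^2$ by at least $0.24R_l^2\geq6k^2\geq24$. Stage $l$ therefore lasts at most $24^{-l}t/2$, and any $m$ stages take a total time $T<t$.

To prepare $\omega_m$ at time exactly $t$, use $n=k^m$ qubits. Start each in the state obtained by depolarizing $\kb00$ for time $T$, and keep $H=0$ until time $t-T$. The state is then $\omega_0^{\otimes n}$. Run the stages in order, applying stage $l$ in parallel to disjoint groups of $k^{l+1}$ qubits. At any time each qubit belongs to at most one term, of norm $J$, so \eqref{eq:model} holds. Set $H=0$ after time $t$.

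For part (1), the hypothesis gives \eqref{eq:continue} at $l=0$. Since $k\geq3$, it then holds at every stage. With $w_n:=w(\omega_m)$ we obtain $w_n\geq10\cdot2^mn$. If $k\geq4$, then $R_l\to\infty$, so $\ln w_n/\ln n\to\infty$. The input has full rank when $m\geq1$, and Lemma \ref{lem:fragile} gives the stated ratio. For fixed $\epsilon$, this rules out \eqref{eq:local} with bounded $M$.

Next take $\epsilon=20/w_n$. The evolution from $t$ to $t+s$ is $\Delta_\epsilon^{\otimes n}$ for $s=-\gamma^{-1}\ln(1-\epsilon)=o(1/n)$. By Lemma \ref{lem:fragile} and data processing, some mutual information falls by a factor of at least $4$ in this time. This rules out a decay rate of $O(n)$.

For part (2), run the construction until \eqref{eq:continue} first fails, possibly with $m=0$. The output $\omega$ has $w(\omega)^2\geq\max\{2/(\gamma t),(J/2000\gamma)^2\}$. If $\omega$ is an output of $\Delta_p^{\otimes n}$, then $\omega\geq p\,\E_j(\omega)\geq\frac p4P\omega P$ for every Pauli operator $P$ on every site $j$. Hence $p\leq4/w(\omega)^2$.
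\end{proof}

\section{Extracting Independent Noise}\label{sec:extract}
To prove Theorem \ref{thm:extract}, we must show that undoing a layer of depolarizing noise leaves a completely positive map. The strategy, over a time window of length $\tau$, is as follows:
\begin{itemize}
\item Weight each non-identity Pauli factor in the process matrix by $w=(\gamma\tau)^{-1/2}$. On this scale the noise on one site is uniformly positive definite.
\item Remove the noiseless unitary evolution. The Hamiltonian can then only spread an existing error, and each term adds at most $k-1$ sites to it. Its effective strength becomes $J\tau w^{k-1}=(J/\gamma)(\gamma\tau)^{(3-k)/2}$.
\item When that strength is small, expand in connected clusters and prove positivity one site at a time.
\end{itemize}
For $k=2$ the effective strength vanishes as $\tau\to0$, whatever the value of $J/\gamma$. Without the second step it would be $J\tau w^2=J/\gamma$, and we could only treat strong noise.

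\begin{lemma}\label{lem:positive}
Assign a finite-dimensional Hilbert space to each site, and let $\beta>0$. Let $F_j\geq\beta\id$ act on site $j$, and let $W_S$ and $Z_S$ be Hermitian operators on each set $S$ of sites. Suppose that $Z_\emptyset=1$, that
\begin{equation}\label{eq:recursion}
Z_V=F_j\otimes Z_{V\setminus j}+\sum_{S:\,j\in S\subseteq V}W_S\otimes Z_{V\setminus S}
\end{equation}
whenever $j\in V$, and that $\sum_{S\ni j}\|W_S\|(2/\beta)^{|S|}\leq1$ for every $j$. Then $Z_V\geq0$ for every $V$.
\end{lemma}
\begin{proof}
We show by induction on $|V|$ that $Z_V\geq\frac\beta2\id_j\otimes Z_{V\setminus j}\geq0$ for all $j\in V$. For $j\in S\subseteq V$, applying the induction hypothesis $|S|-1$ times gives
\[ 0\leq\id_{S\setminus j}\otimes Z_{V\setminus S}\leq(2/\beta)^{|S|-1}Z_{V\setminus j}. \]
The operators $W_S$ and $Z_{V\setminus S}\geq0$ act on different tensor factors. Hence
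\[ W_S\otimes Z_{V\setminus S}\geq-\|W_S\|\,\id_S\otimes Z_{V\setminus S}\geq-\|W_S\|(2/\beta)^{|S|-1}\id_j\otimes Z_{V\setminus j}. \]
Summing in \eqref{eq:recursion} gives $Z_V\geq(\beta-\beta/2)\id_j\otimes Z_{V\setminus j}$.
\end{proof}

For a collection $G$ of nonempty sets of sites, let $V(G)$ be their union. We call $G$ connected if it is nonempty and its intersection graph is connected. The next estimate is a standard one from cluster expansions.

\begin{lemma}\label{lem:count}
Let $y_\alpha\geq0$ be indexed by nonempty sets of at most $k$ sites, with $\sum_{\alpha\ni j}y_\alpha\leq2^{-k}$ for every $j$. Then for every $j$,
\[ \sum_{G\text{ connected},\ j\in V(G)}\ \prod_{\alpha\in G}y_\alpha\leq1 . \]
\end{lemma}
\begin{proof}
Let $f(V,j)$ be $1$ plus this sum restricted to $V(G)\subseteq V$. We show that $f(V,j)\leq2$ by induction on $|V|$. Remove from $G$ all sets containing $j$. Each remaining component lies in $V\setminus j$ and meets a removed set $\alpha$ at some site $l$. Assign the component to one such pair $(\alpha,l)$. Distinct components receive distinct pairs, so
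\[ f(V,j)\leq\prod_{\alpha:\,j\in\alpha\subseteq V}\Big(1+y_\alpha\prod_{l\in\alpha\setminus j}f(V\setminus j,l)\Big)\leq\exp(2^{-k}2^{k-1})<2 .\qedhere\]
\end{proof}

\begin{prop}\label{prop:window}
There is a constant $c_0=c_0(d,k,K)\in(0,1]$ with the following property. Assume \eqref{eq:model} and \eqref{eq:noise}, and let $\tau>0$ satisfy
\begin{equation}\label{eq:window}
\gamma\tau\leq c_0,\qquad\frac J\gamma(\gamma\tau)^{(3-k)/2}\leq c_0 .
\end{equation}
With $p=\gamma\tau/2$, both $(\Delta_p^{-1})^{\otimes n}\circ\Phi^\tau$ and $\Phi^\tau\circ(\Delta_p^{-1})^{\otimes n}$ are channels.
\end{prop}
\begin{proof}
Both maps preserve the trace, so only complete positivity is in question. All constants below depend only on $d,k,K$.

\smallskip\noindent\textbf{Step 1: a weighted norm.} Let $w=(\gamma\tau)^{-1/2}\geq1$. For $\Psi\in\Maps_V$, define
\[ \chi^w_{ab}(\Psi):=w^{|a|+|b|}\chi_{ab}(\Psi),\qquad\|\Psi\|_w:=\sum_{a,b}|\chi^w_{ab}(\Psi)| . \]
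The matrix $\chi^w$ respects tensor products and satisfies $\|\chi^w(\Psi)\|\leq\|\Psi\|_w$. It is congruent to $\chi$, so it is positive semidefinite exactly when $\Psi$ is completely positive.

The space $\Maps_V=\bigotimes_{j\in V}\Maps_j$ now carries an $\ell_1$ norm with product weights, and $\|\Id\|_w=1$. The norm of a linear transformation of this space is its largest weighted column sum. In particular, a transformation of $\Maps_\alpha$ keeps its norm when extended by the identity to $\Maps_V$. We need three such transformations.

The first is $L_j(s):\Psi\mapsto\N_j(s)\circ\Psi$. The weights on $\Maps_j$ lie between $1$ and $w^2$, so its norm is at most $C\gamma w^2=C/\tau$. The second is composition on the left with
\[ \Delta_p^{-1}=\Id-\frac p{1-p}(\E-\Id) \]
on one site. For the same reason, its norm is at most $1+Cpw^2=1+C/2$.

The third is $\delta_\alpha(s):\Psi\mapsto\mathcal H_\alpha\circ\Psi-\Psi\circ\mathcal H_\alpha$, where $\mathcal H_\alpha=-i[h_\alpha(s),\cdot\,]$. It sends the basis map $\rho\mapsto U_a\rho U_b^\dagger$ of $\Maps_\alpha$ to
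\[ \rho\mapsto\big(-i[h_\alpha,U_a]\big)\rho\,U_b^\dagger+U_a\rho\,\big(-i[h_\alpha,U_b]\big)^\dagger . \]
Each term changes only one of the two strings, and vanishes if that string is zero. So $|a|+|b|$ grows by at most $k-1$, and the norm of $\delta_\alpha(s)$ is at most $Cw^{k-1}\|h_\alpha(s)\|$. Let $b_\alpha$ be the integral of this bound over $[0,\tau]$. By \eqref{eq:model} and \eqref{eq:window},
\begin{equation}\label{eq:bsum}
\sum_{\alpha\ni j}b_\alpha\leq Cw^{k-1}J\tau\leq Cc_0 .
\end{equation}
All three transformations send Hermiticity-preserving maps to Hermiticity-preserving maps.

\smallskip\noindent\textbf{Step 2: one site.} Let $T_j$ be the evolution generated by $\N_j$ alone over $[0,\tau]$, and let $\mathcal F_j=\Delta_p^{-1}\circ T_j$. Expanding in $\gamma\tau=w^{-2}$,
\[ \mathcal F_j=\Id+\int_0^\tau\Big(\N_j(s)-\frac\gamma2(\E_j-\Id)\Big)ds+O(w^{-4}), \]
where the remainder is measured in the unweighted norm. Thus $\chi^w_{00}(\mathcal F_j)=1+O(w^{-2})$, and the other entries of row and column $0$ are $O(w^{-1})$. By \eqref{eq:block}, the remaining block is at least $(\frac1{2d^2}-O(w^{-2}))\id$. For small enough $c_0$,
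\begin{equation}\label{eq:onesite}
\chi^w(\mathcal F_j)\geq\beta\id,\qquad\beta:=\frac1{4d^2}.
\end{equation}

\smallskip\noindent\textbf{Step 3: clusters.} For a set $V$ of sites, let $\Phi_V^s$ be the evolution on $V$ using only the terms of \eqref{eq:model} supported in $V$. Let $\U_V^s$ be the corresponding unitary channel without noise. Then $Y_V(s)=\Phi_V^s\circ(\U_V^s)^{-1}$ solves
\begin{equation}\label{eq:Y}
\partial_sY_V=\Big(\sum_{j\in V}L_j(s)+\sum_{\alpha\subseteq V}\delta_\alpha(s)\Big)Y_V,\qquad Y_V(0)=\Id .
\end{equation}
Set $\mathcal Z_V=(\Delta_p^{-1})^{\otimes V}\circ Y_V(\tau)$. Expand \eqref{eq:Y} as a Dyson series in the $\delta_\alpha$, around the product evolution generated by the $L_j$. The series converges absolutely. Group its terms by the collection $G$ of those $\alpha$ that occur at least once.

For connected $G$, let $\mathcal W_G\in\Maps_{V(G)}$ be the contribution of $G$ to $\mathcal Z_{V(G)}$. Transformations on disjoint sets of sites commute. Summing over the interleavings of their time orderings shows that a general $G$ contributes
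\begin{equation}\label{eq:factor}
\bigotimes_{G'\text{ component of }G}\mathcal W_{G'}\ \otimes\bigotimes_{j\in V\setminus V(G)}\mathcal F_j
\end{equation}
to $\mathcal Z_V$.

In every term of $\mathcal W_G$, a site evolves under $L_j$ over intervals of total length $\tau$ and then receives $\Delta_p^{-1}$. By Step 1, the product of the corresponding norms is at most a constant $C_1\geq1$. The terms in which each $\alpha$ occurs $m_\alpha\geq1$ times therefore have total norm at most $C_1^{|V(G)|}\prod_\alpha b_\alpha^{m_\alpha}/m_\alpha!$. Hence
\begin{equation}\label{eq:cluster}
\|\mathcal W_G\|_w\leq C_1^{|V(G)|}\prod_{\alpha\in G}(e^{b_\alpha}-1).
\end{equation}

\smallskip\noindent\textbf{Step 4: positivity.} Define the Hermitian matrices
\[ Z_V=\chi^w(\mathcal Z_V),\qquad F_j=\chi^w(\mathcal F_j),\qquad W_S=\sum_{G\text{ connected},\ V(G)=S}\chi^w(\mathcal W_G). \]
Sorting the terms \eqref{eq:factor} by the component that contains $j$, if there is one, gives \eqref{eq:recursion}. Let $y_\alpha=(2C_1/\beta)^k(e^{b_\alpha}-1)$. By \eqref{eq:bsum}, these numbers satisfy the hypothesis of Lemma \ref{lem:count} once $c_0$ is small enough. Since $|V(G)|\leq k|G|$, that Lemma and \eqref{eq:cluster} give $\sum_{S\ni j}\|W_S\|(2/\beta)^{|S|}\leq1$. With \eqref{eq:onesite}, Lemma \ref{lem:positive} shows that every $\mathcal Z_V$ is completely positive. Taking $V$ to be all sites, so is $(\Delta_p^{-1})^{\otimes n}\circ\Phi^\tau=\mathcal Z_V\circ\U_V^\tau$.

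\smallskip\noindent\textbf{Step 5: the input side.} We used three facts about $\N_j$: it preserves Hermiticity, its process matrix is $O(\gamma)$, and it satisfies \eqref{eq:block}. All three hold for the adjoint $\N_j^\dagger$, because taking adjoints permutes the non-identity $U_a$ up to phases. The map $(\Phi^\tau)^\dagger$ is the evolution generated by $\L_{\tau-s}^\dagger$, which has Hamiltonian terms $-h_\alpha(\tau-s)$ and on-site terms $\N_j(\tau-s)^\dagger$. So $(\Delta_p^{-1})^{\otimes n}\circ(\Phi^\tau)^\dagger$ is completely positive. Taking its adjoint and using $\Delta_p^\dagger=\Delta_p$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extract}]
Let $q=\min\{1,\gamma t,\gamma^2/J^2\}$, and choose $\tau$ with $\gamma\tau=c_0^2q/2$. Then $\tau\leq t/2$ and $\gamma\tau\leq c_0$. If $k=2$, then $(J/\gamma)\sqrt{\gamma\tau}\leq c_0$, and $c_2$ plays no role. If $k\geq3$, set $c_2=c_0(c_0^2/2)^{(k-3)/2}$. Condition \eqref{eq:regime} then gives $J\leq\gamma$, so that $q=\min\{1,\gamma t\}$, and the second inequality in \eqref{eq:window} follows.

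Apply Proposition \ref{prop:window} on the input side of the window $[0,\tau]$ and on the output side of the window $[t-\tau,t]$. The evolution between them is a channel. This proves the Theorem with $c_1=c_0^2/4$.
\end{proof}

\subsection{Convex Combinations, Privacy, and Extensive Rate Despite High Loss}\label{subsec:rate}
Theorem \ref{thm:extract} supplies convex combinations of the kind sought in \cite{LS}, for every local conditional expectation at once.

\begin{cor}\label{cor:convex}
Under the assumptions of Theorem \ref{thm:extract}, with $p=p_t$:
\begin{enumerate}
\item For every set $S$ of sites, $\Phi^t\geq_{cp}p^{|S|}\E_S\Phi^t$ and $\Phi^t\geq_{cp}p^{|S|}\Phi^t\E_S$.
\item If two densities satisfy $\tr_j\rho=\tr_j\sigma$, then $\Phi^t(\rho)\leq(d^2/p)\Phi^t(\sigma)$.
\item Every output $\omega$ on $B$ has full rank, and $\|\ln\omega-\ln\E_j(\omega)\|\leq\ln(d^2/p)$ for all $j$.
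\end{enumerate}
\end{cor}
\begin{proof}
We have $\Delta_p^{\otimes n}\geq_{cp}p^{|S|}\E_S\Delta_p^{\otimes n}=p^{|S|}\Delta_p^{\otimes n}\E_S$, which gives (1). For (2), use \eqref{eq:index} and (1) to obtain $\Phi^t(\rho)\leq d^2\Phi^t\E_j(\rho)=d^2\Phi^t\E_j(\sigma)\leq(d^2/p)\Phi^t(\sigma)$. For (3), we have $\omega\geq(p/d)^n\id$ and $p\,\E_j(\omega)\leq\omega\leq d^2\E_j(\omega)$, and the logarithm is operator monotone.
\end{proof}
Part (2) is pure differential privacy with respect to a change of one input site; see \cite{HRF} for the quantum framework. Part (3) bounds the quantum Lipschitz constant \cite{DMTL} of $\ln\omega$, in analogy with the regularity condition of \cite{PW}. It applies in particular to every stationary state of a time-independent two-body generator of the form \eqref{eq:model}--\eqref{eq:noise}, without detailed balance.

The input-side layer shows that interactions cannot rescue information that is fragile at time zero. We use this in the flagged construction of \cite{LS}, with the logarithmic singularity argument of \cite{LLS,Siddhu}.

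\begin{cor}\label{cor:capacity}
Under the assumptions of Theorem \ref{thm:extract}, let $r\in(0,1)$ and
\[ \Xi(\rho)=r\kb00\otimes\rho+(1-r)\kb11\otimes(\Phi^t)^c(\rho), \]
where $(\Phi^t)^c$ is a complementary channel. The quantum and private capacities of $\Xi$ are at least $n\,(r/e)(p_t/d)^{1/r}$ nats.
\end{cor}
\begin{proof}
Both capacities are at least the coherent information $I_c$ of any input \cite{Devetak}. Write $p=p_t$, and use $\rho^{\otimes n}$ with $\rho=(1-\theta)\kb00+\theta\kb11$. The coherent information of $\rho$ through $\Delta_p$ is the output Holevo information of this pure-state ensemble minus that of the environment. With Theorem \ref{thm:extract} and data processing,
\[ I_c(\rho^{\otimes n},\Phi^t)\leq nI_c(\rho,\Delta_p)\leq n\theta\,D\big(\Delta_p(\kb11)\,\|\,\Delta_p(\kb00)\big)\leq n\theta\ln(d/p). \]
Coherent information averages over flags and changes sign under complements. So $I_c(\rho^{\otimes n},\Xi)\geq n\theta\,(r\ln(1/\theta)-\ln(d/p))$. Choose $\theta=e^{-1}(p/d)^{1/r}$.
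\end{proof}

\section{Decay Converse Bounds}
\subsection{Size-Independent Converse Bounds}\label{subsec:local}
The next Lemma needs only a comparison between a state and its own local average. This avoids the exponential cost of comparing with a fixed state.

\begin{lemma}\label{lem:local}
Let $\rho,\sigma$ be densities on $AB$, each satisfying
\begin{equation}\label{eq:M}
d^{2|S|}\E_S(\omega)\leq M\omega .
\end{equation}
Then \eqref{eq:local} holds for the pair $\rho,\sigma$ and every channel $\Lambda$ on $S$.
\end{lemma}
\begin{proof}
We may assume that $\Lambda$ is invertible. Condition \eqref{eq:M} is convex and forces $M\geq d^{2|S|}$, so it also holds for the maximally mixed state. By \eqref{eq:approx} and \eqref{eq:integral}, it suffices to compare $\|\Lambda(X)\|^2_{\Lambda(\omega)^{-1}}$ with $\|X\|^2_{\omega^{-1}}$ for full-rank $\omega$ satisfying \eqref{eq:M}.

Let $\Theta$ be any channel on $S$. Since $\E_S\Theta=\E_S$, Equation \eqref{eq:index} gives
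\begin{equation}\label{eq:dominate}
\Theta(\omega)\leq d^{2|S|}\E_S(\omega)\leq M\omega .
\end{equation}
By \eqref{eq:compare} and \eqref{eq:monotone}, $\|\Theta(X)\|^2_{\omega^{-1}}\leq M\|X\|^2_{\omega^{-1}}$. (If $\Theta(\omega)$ is singular, first mix $\Theta$ with a little of the identity and take a limit.) Lemma \ref{lem:witt} and the triangle inequality now give
\begin{equation}\label{eq:bounded}
\|\Xi(X)\|_{\omega^{-1}}\leq\sqrt M\,\|\Xi\|_\Diamond\|X\|_{\omega^{-1}}\qquad\text{for }\Xi=\Lambda^{-1}\text{ and }\Xi=\Lambda-\Id .
\end{equation}
Using the first choice, followed by \eqref{eq:dominate} and \eqref{eq:compare},
\[ \|X\|^2_{\omega^{-1}}\leq M\|\Lambda^{-1}\|_\Diamond^2\|\Lambda(X)\|^2_{\omega^{-1}}\leq M^2\|\Lambda^{-1}\|_\Diamond^2\|\Lambda(X)\|^2_{\Lambda(\omega)^{-1}} . \]
For the other bound, let $\epsilon=\|\Lambda-\Id\|_\Diamond$, and assume $3M\epsilon<1$. Lemma \ref{lem:witt} and \eqref{eq:dominate} give $\Lambda(\omega)\leq(1+\epsilon M/2)\omega$. By \eqref{eq:compare} and \eqref{eq:bounded},
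\[ \|\Lambda(X)\|^2_{\Lambda(\omega)^{-1}}\geq\frac{(1-\epsilon\sqrt M)^2}{1+\epsilon M/2}\|X\|^2_{\omega^{-1}}\geq(1-3M\epsilon)\|X\|^2_{\omega^{-1}}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Part (1) follows from Corollary \ref{cor:convex}(1) and Lemma \ref{lem:local}.

For part (2), take full-rank inputs. Then $f(s)=D(\rho_s\|\sigma_s)$ is continuous and piecewise continuously differentiable, and $f'(s)$ is linear in the generator. The Hamiltonian contributes zero by unitary invariance, so
\[ f'(s)=\sum_j\frac{d}{dh}\Big|_{h=0^+}D\big(e^{h\N_j(s)}(\rho_s)\,\|\,e^{h\N_j(s)}(\sigma_s)\big). \]
Condition \eqref{eq:regime} at time $t$ implies the same condition at every $s\geq t$. Since $\|e^{h\N_j}-\Id\|_\Diamond\leq hK\gamma$, part (1) yields
\[ f'(s)\geq-\frac{3d^2K\gamma n}{p_s}f(s)\geq-\frac{3d^2Kn}{c_1}\Big(\frac1s+\gamma+\frac{J^2}\gamma\Big)f(s). \]
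Integrate from $t$ to $t'$, and use \eqref{eq:approx} for general inputs.
\end{proof}

\begin{exam}[Independent Depolarizing Noise]\label{exam:rate}\normalfont
Take qubits with no Hamiltonian and $\N_j=\gamma(\E_j-\Id)$. Let $\sigma=((\id+bZ)/2)^{\otimes n}$ with $0<b<1$, and let $\rho=\sigma+hZ^{\otimes n}$. By \eqref{eq:bkm},
\[ D(\rho_s\|\sigma_s)=\frac{h^2}2\Big(\frac4{e^{2\gamma s}-b^2}\Big)^n+o(h^2). \]
As $h\to0$ and then $b\to1$,
\[ \frac{D(\rho_{t'}\|\sigma_{t'})}{D(\rho_t\|\sigma_t)}\to\Big(\frac{e^{2\gamma t}-1}{e^{2\gamma t'}-1}\Big)^n\leq\min\Big\{\Big(\frac t{t'}\Big)^n,\ e^{-2n\gamma(t'-t)}\Big\}. \]
So the terms $n/t$ and $n\gamma$ in the decay rate are optimal up to constants.
\end{exam}

\subsection{Semigroups Without Locality}\label{subsec:semigroup}
For Theorem \ref{thm:semigroup} we replace locality by analyticity in time. We begin with an extremely small lower bound on the Choi matrix. Polynomial approximation then turns it into a comparison that depends only on its logarithm.

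Write $\Ch(\Psi)$ for the output of $\Psi\otimes\Id$ on a normalized maximally entangled state, so that $\|\Ch(\Psi)\|\leq\|\Psi\|_\Diamond$. Write $\L=\G+\J$, where
\[ \G(\rho)=G\rho+\rho G^\dagger,\qquad G=-iH-\tfrac12\J^\dagger(\id). \]
Then $\|\J\|_\Diamond\leq\nu$, $\|\G\|_\Diamond\leq2\nu$, $\|\L\|_\Diamond\leq2\nu$, and $n\gamma\leq\nu$.

\begin{lemma}\label{lem:jump}
Under the assumptions of Theorem \ref{thm:semigroup}, $\J\Phi^s\leq_{cp}a\,\Phi^s$ for all $s\geq t$.
\end{lemma}
\begin{proof}
Let $\tau=1/\mu$, so that $\tau\leq t$ and $\nu\tau\leq1$. It suffices to treat $s=\tau$, since we may then compose on the right with $\Phi^{s-\tau}$.

Let $\E_B$ replace all sites, so that $\Ch(\E_B)=d^{-2n}\id$. The map $\L_0=\L-\gamma\sum_j(\E_j-\Id)$ is a Lindbladian with $\|\L_0\|_\Diamond\leq2\nu$. Put $u=\tau d^{-2n}/4$, and expand $e^{n\gamma u}\Phi^u$ as a Dyson series in $\gamma\sum_j\E_j$ around $\L_0$. Every term is completely positive.

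Keep only the terms in which each $\E_j$ occurs exactly once. Their total integration weight is $(\gamma u)^n$. Each integrand is a product of all the $\E_j$, separated by evolutions under $\L_0$ of total duration $u$. It is therefore within $2\nu u\leq d^{-2n}/2$ of $\E_B$ in diamond norm, and so dominates $\E_B/2$ in the cp-order. Thus $\Phi^u\geq_{cp}\frac14(\gamma u)^n\E_B$. Since $\E_B\Phi^{\tau-u}=\E_B$,
\begin{equation}\label{eq:floor}
\Ch(\Phi^\tau)\geq\eta\id,\qquad\eta:=\tfrac14(\gamma u)^nd^{-2n}.
\end{equation}
Note that $\ln(1/\eta)=O(n(n+\ln(\mu/\gamma)))$, with a constant depending only on $d$.

Fix a unit vector $v$, let $F=\langle v|\Ch(\Phi^\tau)|v\rangle$, and define the entire function
\[ f(z)=\tau\,\big\langle v\big|\Ch\big(e^{z\tau\G}\J e^{(1-z)\tau\L}\big)\big|v\big\rangle . \]
It is non-negative on $[0,1]$. Duhamel's formula $\Phi^\tau=e^{\tau\G}+\int_0^\tau e^{s\G}\J\Phi^{\tau-s}ds$ gives $\int_0^1f\leq F$. On the circle $|z|=2$ we have $|f(z)|\leq e^{10}$. By Cauchy's estimate, the sum $q$ of the first $m$ Taylor terms at $0$ satisfies $|f-q|\leq e^{10}2^{1-m}$ on $[0,1]$. Choose $m=O(n(n+\ln(\mu/\gamma)))$ so that this error is at most $\eta$.

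We recall the classical inequality $\sup_{[0,1]}|q|\leq m^2\int_0^1|q|$ for polynomials of degree less than $m$. Indeed, the orthonormal Legendre polynomial of degree $l$ on $[0,1]$ is bounded by $\sqrt{2l+1}$, so Cauchy--Schwarz gives $\sup|q|^2\leq m^2\int|q|^2\leq m^2\sup|q|\int|q|$. Hence, by \eqref{eq:floor},
\[ \tau\langle v|\Ch(\J\Phi^\tau)|v\rangle=q(0)\leq m^2(F+\eta)\leq2m^2F . \]
Since $v$ was arbitrary, $\J\Phi^\tau\leq_{cp}2m^2\mu\,\Phi^\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semigroup}]
Lemma \ref{lem:jump} gives $\gamma\E_j\Phi^t\leq_{cp}a\Phi^t$. The single-site statement then follows from Lemma \ref{lem:local}.

For the decay rate, let $\omega$ be the output at a time $s\geq t$ of a full-rank density on $AB$, and let $X$ be Hermitian. Then $0<\J(\omega)\leq a\omega$. The map $\J/\nu$ is trace non-increasing, so \eqref{eq:compare} and \eqref{eq:monotone} give
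\[ \|\J(X)\|^2_{\omega^{-1}}\leq a\|\J(X)\|^2_{\J(\omega)^{-1}}\leq a\nu\|X\|^2_{\omega^{-1}} . \]
Since $\|e^{-hG}\|\leq e^{h\nu/2}$ for $h>0$, the completely positive map $e^{-h\nu}e^{-h\G}$ is also trace non-increasing. Its composition with $e^{h\L}$ is $e^{-h\nu}(\Id+h\J)+O(h^2)$. Applying \eqref{eq:monotone} to that trace non-increasing map, and then \eqref{eq:compare}, we find for small $h$ that
\begin{align*}
\|e^{h\L}(X)\|^2_{e^{h\L}(\omega)^{-1}}&\geq e^{-h\nu}\|X+h\J(X)\|^2_{(\omega+h\J(\omega))^{-1}}-O(h^2)\\
&\geq e^{-h\nu}\frac{(1-h\sqrt{a\nu})^2}{1+ha}\|X\|^2_{\omega^{-1}}-O(h^2).
\end{align*}
The squared norm thus decays along the semigroup at rate at most $\nu+2\sqrt{a\nu}+a\leq4a$, where we take $C\geq1$ so that $a\geq\nu$. Integrating in time and applying \eqref{eq:integral} and \eqref{eq:approx} completes the Theorem.
\end{proof}

\subsection{Remaining Cases}
The examples in Theorem \ref{thm:fragile} use time-dependent interactions that are not geometrically local. We do not know whether the size-independent bounds extend beyond \eqref{eq:regime} on a fixed lattice. Nor do we know whether they extend for time-independent generators, where Theorem \ref{thm:semigroup} limits any failure to a polynomial. The term $\gamma^2/J^2$ is optimal in the extracted noise strength, but we have not shown that $nJ^2/\gamma$ is needed in the total decay rate. Finally, all of our converse bounds use a depolarizing component on every site. For pure dephasing or amplitude damping, the lower bound \eqref{eq:onesite} fails, and the Hamiltonian would have to supply the missing error directions.

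\end{document}
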